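# Exponential Lower Bounds on the Barriers That Guide Capability Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models trained on single agents can generate cooperative trajectories when a barrier function guides the sampling. The guidance follows the gradient of the barrier and can stall where the gradient is small. We ask whether a better barrier for the same constraints removes this obstacle. We consider barriers computed by networks of two-input operations that are 1-Lipschitz in the maximum norm, such as minima, maxima, their smooth surrogates, negations and averages. For a towing task with $2N$ agents and $N$ large, every such network of size at most $\exp(N^{1/20})$ that encodes the feasible set exactly has ascent slope $O(N^{-1/40})$ at some trajectory far from that set. For a timed task with $N$ helpers and tree-shaped networks, keeping the slope bounded below by a constant requires size $\exp(\Omega(N/\log N))$, and size $\exp(O(N))$ suffices. The bounds use no complexity assumption. In both tasks a nearest feasible trajectory can be computed in polynomial time.

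## 1 Introduction

A team can complete a task that none of its agents can complete alone. Morales, Lin, Egerstedt and Pasqualetti [1] generate trajectories for such tasks without demonstrations of cooperation. They combine the constraints of the team into a scalar barrier by minima and maxima, and use its gradient to guide a diffusion sampler. Their guarantee that the output is feasible assumes that a local search succeeds at every sampling step. In their escape room only about 30% of the samples are feasible, and they report that most failures are consistent with local maxima of the barrier.

The same feasible set has many barriers. One could add redundant constraints, change weights, smooth differently, or learn a barrier with a Lipschitz network. We show that none of these changes keeps the gradient uniformly large unless the barrier becomes exponentially large.

**Related work.** The sampler of [1] builds on [2], and barriers are composed by minima, maxima and smooth surrogates in [3, 4]. Such compositions can underestimate the distance to the set they describe [5]. For networks that are Lipschitz in the maximum norm, [6] proves limitations of elementwise activations, and shows by counting that some functions need deep networks of minima and maxima.

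The closest earlier results are the exponential lower bounds for hazard-free circuits [7], which rest on monotone lower bounds such as [8, 9]. They concern networks of minima, maxima and negations that are exact on three-valued inputs. We allow arbitrary 1-Lipschitz operations, and barriers that underestimate the distance by a polynomial factor. We are not aware of an earlier exponential bound in that setting for an efficiently computable function.

Our proofs borrow several ideas. Tracing a disagreement from the output to an input is due to [10]. Working with rectangles while discarding few rows and columns follows [11]. Lemma 3.4 adapts the Hellinger argument of [12], and Theorem 3.7 adapts the symmetrization of [8]. Lemma 3.3 is a constrained version of Marton's transport inequality [13]. It passes through an entropy inequality whose unconstrained form is related to the four functions theorem [14, 15].

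**Contributions.** We measure a barrier by its *gap*: the least difference between its values on a feasible trajectory and on a trajectory at distance at least one from the feasible set. First, we give two tasks for which a barrier of gap one is computable in polynomial time. Second, for the towing task with $N$ large, we prove that every Lipschitz network of size at most $S$, where $S\ge N$, has gap at most $N^{-1/20}\sqrt{\log S}$. Third, for the timed task we prove that tree-shaped networks have gap $O(\sqrt{\log S\log\log S/N})$. At constant gap, this determines $\log S$ up to a factor $\log N$. Finally, we show that an accurate barrier with a small gap has nearly flat points far from the feasible set, and we identify local maxima in the escape room of [1].

## 2 Problem formulation

As in [1], agent $i$ is admissible when its own constraint $c_i\ge0$ or its coupling constraint $c_{\mathrm{coup},i}\ge0$ holds. The closed set $\mathcal C$ consists of the admissible team trajectories $X$ with $c_{\mathrm{task}}(X)\ge0$. The barrier of [1] is

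$$
h(X)=\min\Big\{\min_{i,t}\max\{c_i,c_{\mathrm{coup},i}\},\ c_{\mathrm{task}}(X)\Big\}. \tag{1}
$$

The sampler tries to keep its estimate of the trajectory in $\{h\ge-\epsilon\}$ while the margin $\epsilon$ decreases to zero.

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm, and logarithms are natural. A *network* is a list of nodes. Each node is either an entry of $X$, or a function $\phi$ of at most two earlier nodes, its inputs, with

$$
|\phi(a,b)-\phi(a',b')|\le\max\{|a-a'|,|b-b'|\}. \tag{2}
$$

The last node is the output $h$, and the *size* is the number of nodes. A *formula* is a network in which each node is used at most once. Different nodes may hold the same entry of $X$. Every node is a 1-Lipschitz function of $X$.

Condition (2) holds for minima, maxima, their log-sum-exp surrogates at every temperature, and affine maps whose weights have absolute sum at most one. After division by a constant, the exact and smoothed barriers of the river crossing and the escape room in [1] are formulas.

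We define

$$
\operatorname{gap}(h)=\inf\big\{|h(X)-h(Y)| : X\in\mathcal C,\ \operatorname{dist}(Y,\mathcal C)\ge1\big\}.
$$

The gap of a network is at most one. If $h\ge0$ on $\mathcal C$ and $\epsilon>\operatorname{gap}(h)$, then the relaxed set $\{h\ge-\epsilon\}$ still contains a trajectory at distance at least one from $\mathcal C$.

**Example 1. (Towing with shared power)** Let $N=2^b$ and $n=\lfloor N^{1/3}\rfloor$. There are $N$ vehicles and $N$ tugs, both labeled by $\{0,1\}^b$. Vehicle $i$ can be assisted by the set $\mathcal N_i$ of tugs whose labels are within Hamming distance $b/40$ of $i$.

We consider one timestep, so $X=(z,e)$. Here $z_i$ is how far vehicle $i$ is into the water, and $e_j$ is the effort of tug $j$, whose own constraint is $e_j\ge0$. The other constraints are

$$
c_i=-z_i,\qquad c_{\mathrm{coup},i}=\frac1N\Big(\sum_{j\in\mathcal N_i}e_j-\frac1n\Big),\qquad
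c_{\mathrm{task}}=\min\Big\{\max_i z_i-1,\ \frac1N\Big(1-\sum_je_j\Big)\Big\}.
$$

Thus a vehicle in the water needs effort $1/n$ from its tugs, the total effort is at most one, and some vehicle must advance a unit distance. Cooperation is necessary, and (1) is a formula of size $O(N^2)$. □

**Example 2. (Holding a door in turns)** An agent follows a prescribed path through a long doorway, which must stay open at times $t=1,\dots,N$. There are $N$ helpers, and $z_{it}$ is the position of helper $i$ at time $t$ relative to the edge of a pad. The door is open at time $t$ when $z_{it}\ge1/N$ for some $i$. Each helper may have $z_{it}>0$ at one timestep only. Omitting the prescribed path, $X=(z_{it})$ and

$$
\mathcal C=\bigcup_{\pi}\big\{z: z_{it}\ge1/N\text{ if }i=\pi(t),\ \ z_{it}\le0\text{ otherwise}\big\},
$$

where $\pi$ ranges over permutations. The constraints give a formula of size $O(N^3)$. □

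We study how large a network must be to have a given gap on these tasks.

## 3 Main results

We first show that both tasks have good barriers when the form of the barrier is unrestricted.

**Proposition 3.1. (The tasks are easy)** *In Examples 1 and 2, a point of $\mathcal C$ nearest to a given rational trajectory can be computed in polynomial time. The barrier $h^\star=-\operatorname{dist}(\cdot,\mathcal C)$ has gap one and increases at unit rate toward that point. In Example 2, $h^\star$ has a formula of size $O(N^34^N)$.*

*Proof.* In Example 1, suppose that the distance is $s$ and that vehicle $i^\star$ completes the task at a nearest point. Every other vehicle with $z_i\le s$ can be placed on land without increasing the distance. The vehicles that need assistance are then $i^\star$ and those with $z_i>s$. There are at most $N(N+1)$ choices for $i^\star$ and this set. Each defines a polyhedron inside $\mathcal C$, and the distance to it is a linear program.

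In Example 2, let $g_{it}=\min\{0,\ z_{it}-1/N,\ \min_{i'\ne i}(-z_{i't})\}$. Then

$$
h^\star=\max_\pi\min_t g_{\pi(t)t}=\min_{|I|+|J|=N+1}\ \max_{i\in I,\,t\in J}g_{it},
$$

where the second equality is the Frobenius–König theorem. The first expression is a bottleneck assignment problem, and the second has the stated size. The remaining claims hold for any distance function. ∎

The lower bounds trace a difference at the output back to an entry of the trajectory. Fix a network of size at most $S$ and a number $\gamma>0$. For a node $v$, let $\hat v=\lfloor Sv/\gamma\rfloor$. We call the $i$-th node $v$ *active* for a pair $(X,Y)$ if $|\hat v(X)-\hat v(Y)|\ge S+i$.

**Lemma 3.2. (Active nodes)** *If $|h(X)-h(Y)|\ge2\gamma$, then the output is active. An active node either has an active input, or is an entry on which $X$ and $Y$ differ by more than $\gamma$.*

*Proof.* The rounded outputs differ by at least $2S$, which proves the first claim. If the $i$-th node is active, its values differ by more than $(S+i-1)\gamma/S\ge\gamma$. Unless the node is an entry, (2) gives an input whose values differ by as much. The rounded values of that input differ by at least $S+i-1$, and its index is at most $i-1$. ∎

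We next prove three lemmas about grids. We write $\mu$ for the uniform probability measure on the finite set at hand, and $H$ for entropy. For a random element $x$ of a finite set $V$, let $d(x)=\log|V|-H(x)$, its relative entropy with respect to $\mu$.

The first lemma makes a coupling sparse without increasing its largest displacement. This matters because any loss in displacement would accumulate over the depth of the network.

**Lemma 3.3. (Sparse couplings)** *Let $x,y$ be random elements of $\{1,\dots,L\}^m$ with $\|x-y\|\le1$. There is a coupling of the same two laws with $\|x-y\|\le1$ and*

$$
\mathbb E\|x-y\|_1\le L\sqrt{m\,(d(x)+d(y))}.
$$

*Proof.* Among the couplings with $\|x-y\|\le1$, consider those that minimize $\mathbb E\|x-y\|_1$, and choose one of them that maximizes $H(x,y)$. Let $w$ and $v$ be the coordinatewise minimum and maximum of $x$ and $y$.

Given $w$, draw $y'$ from the conditional law of $y$, independently of $x$. Both $x$ and $y'$ lie in $w+\{0,1\}^m$, so $\|x-y'\|\le1$. Moreover,

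$$
\mathbb E\|x-y'\|_1\le\mathbb E\|x-w\|_1+\mathbb E\|y'-w\|_1=\mathbb E\|x-y\|_1 .
$$

By minimality, equality holds. Hence $w$ is also the coordinatewise minimum of $x$ and $y'$. Maximality of the entropy, and the same argument for $v$, give

$$
\begin{aligned}
H(x,y)&\ge H(x,y')=H(x,w)+H(y,w)-H(w),\\
H(x,y)&\ge H(x,v)+H(y,v)-H(v).
\end{aligned}
$$

Since $x+y=w+v$, each of $(x,w,v)$ and $(y,w,v)$ determines $(x,y)$. Submodularity gives

$$
\begin{aligned}
H(x,y)&\le H(x,w)+H(x,v)-H(x),\\
H(x,y)&\le H(y,w)+H(y,v)-H(y).
\end{aligned}
$$

Comparing the two sums yields $H(w)+H(v)\ge H(x)+H(y)$, that is, $d(w)+d(v)\le d(x)+d(y)$.

By Pinsker's inequality, $\mathbb Ev_j$ is within $L\sqrt{d(v_j)/2}$ of $(L+1)/2$. Also $\sum_jd(v_j)\le d(v)$. The same bounds hold for $w$. Since $\|x-y\|_1=\sum_j(v_j-w_j)$, the Cauchy–Schwarz inequality over these $2m$ terms proves the claim. ∎

Let $\Omega=\{1,\dots,L\}^b$. A shift $\sigma\in\{0,1\}^b$ partitions $\Omega$ into *cells*, the level sets of $p\mapsto\lfloor(p+\sigma)/2\rfloor$. Each cell has diameter at most one.

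Fix a set $W\subseteq\{1,\dots,n\}$ of size $k$, an index $j\in W$, and shifts $\sigma_i$ for $i\in W$. For $\mathcal B\subseteq\Omega^n$ and $y\in\Omega^n$, let $F_{\mathcal B}(y)$ be the set of values $\tilde y_j$ over all $\tilde y\in\mathcal B$ such that

- $\tilde y_i=y_i$ for $i\notin W$, and
- $\tilde y_i$ and $y_i$ lie in the same $\sigma_i$-cell for $i\in W\setminus\{j\}$.

These are the positions to which point $j$ can move when the other points of $W$ are slightly adjusted.

**Lemma 3.4. (One point can move almost anywhere)** *Let $y$ be a random element of $\mathcal B\subseteq\Omega^n$, with $d(y)$ computed in $\Omega^n$. Let $j\in W$ and the shifts be uniform, and independent of each other and of $y$. Then*

$$
\mathbb E\big[1-\mu(F_{\mathcal B}(y))\big]\le L^2d(y)/k .
$$

*Proof.* Fix the shifts. Let $Z$ list the points $y_i$ for $i\notin W$ and the cells of $y_i$ for $i\in W$. Let $d_j$ be the expected relative entropy of the law of $y_j$ given $Z$, with respect to the uniform law on its cell. Under $\mu$, given $Z$, the points indexed by $W$ are independent and uniform on their cells. The chain rule and superadditivity therefore give $\sum_{j\in W}d_j\le d(y)$.

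Let $\rho$ be the law of $y_j$ given all of $Z$ except the cell of $y_j$. It does not depend on $\sigma_j$, and it is supported in $F_{\mathcal B}(y)$. For $u=\sqrt{\rho/\mu}$, the Cauchy–Schwarz inequality gives

$$
1-\mu(F_{\mathcal B}(y))\le1-(\mathbb E_\mu u)^2=\operatorname{Var}_\mu u .
$$

Let $K$ average a function over the cell containing its argument, for a uniform shift. It is the $b$-fold tensor power of the walk on a path that moves to each neighbor with probability $1/4$. That walk has eigenvalues $\cos^2(\pi s/2L)$ for $0\le s<L$, so $K$ has spectral gap at least $L^{-2}$. Writing $\mu_B,\rho_B$ for the laws conditioned on a cell $B$,

$$
\operatorname{Var}_\mu u\le L^2\langle u,(I-K)u\rangle_\mu
=L^2\,\mathbb E_{\sigma_j}\sum_B\rho(B)\Big[1-\Big(\sum_{p\in B}\sqrt{\rho_B(p)\mu_B(p)}\Big)^2\Big].
$$

By Jensen's inequality, the square is at least $\exp(-\mathrm{KL}(\rho_B\|\mu_B))$. Hence the bracket is at most $\mathrm{KL}(\rho_B\|\mu_B)$, and the right-hand side has expectation at most $L^2\,\mathbb E d_j$. Averaging over $j$ completes the proof. ∎

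A *rectangle* is a product $\mathcal A\times\mathcal B$, where $\mathcal A\subseteq\Omega^{n+1}$ and $\mathcal B\subseteq\Omega^n$ are invariant under reordering of their points. A *$\theta$-star* in it consists of a center $y\in\mathcal B$, a set $U\subseteq\Omega$ with $\mu(U)\ge\theta$, and, for each $p\in U$, a tip $(x^p,p)\in\mathcal A$ with $\|x^p-y\|\le1$. A tip resembles the center except for one extra point, and the star shows that the extra point can be in many places. Stars are *disjoint* if they share no center and no tip.

**Lemma 3.5. (Many stars give a larger star)** *Let $0<\varepsilon\le1$ and $D=\log(4/\varepsilon)$, and assume $15L^2D\le(n/b)^{1/3}$. A rectangle with at least $\varepsilon|\Omega|^n$ disjoint $\frac14$-stars contains a $\frac12$-star.*

*Proof.* Choose one of the stars uniformly, with center $y$, and then a uniform tip $(x,p)$. By disjointness, $d(y)$, $d(y,p)$ and $d(x,p)$ are at most $D$. The conditional laws of $x$ and $y$ given $p$ therefore each have relative entropy at most $D$ on average.

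Apply Lemma 3.3 conditionally on $p$. This preserves the laws of $(x,p)$ and $(y,p)$ and the bound $\|x-y\|\le1$. By Jensen's inequality, it gives $\mathbb E\|x-y\|_1\le L\sqrt{2nbD}$.

Let $k=\lceil18L^2D\rceil\le19L^2D\le n$. Independently of $(x,y,p)$, choose uniformly a set $W$ of size $k$, an index $j\in W$ and the shifts. Let $\mathcal A_p=\{x':(x',p)\in\mathcal A\}$. We consider three events.

1. *$x_i=y_i$ for all $i\in W$.* This fails with probability at most
$$\frac kn L\sqrt{2nbD}\le19\sqrt2\,(L^2D)^{3/2}\sqrt{b/n}<\tfrac12 .$$
2. *$p\in F_{\mathcal B}(y)$.* Given $y$, the point $p$ is uniform on a set of measure at least $1/4$. By Lemma 3.4, this fails with probability at most $4L^2D/k$.
3. *$\mu(F_{\mathcal A_p}(x))\ge1/2$.* By Lemma 3.4 conditionally on $p$, and Markov's inequality, this fails with probability at most $2L^2D/k$.

The failure probabilities sum to less than $1/2+1/3$, so we can fix an outcome in which all three events hold. Let $\tilde y\in\mathcal B$ witness the second event, so that $\tilde y_j=p$.

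For each $q\in F_{\mathcal A_p}(x)$, take a witness $(\tilde x,p)\in\mathcal A$ with $\tilde x_j=q$. Exchanging its $j$-th and last points gives $(x^q,q)\in\mathcal A$, with $x^q_j=p=\tilde y_j$. For $i\in W\setminus\{j\}$, both $x^q_i$ and $\tilde y_i$ lie in the cell of $x_i=y_i$. For $i\notin W$, they equal $x_i$ and $y_i$. Hence $\|x^q-\tilde y\|\le1$, and these tips form a $\frac12$-star with center $\tilde y$. ∎

We can now prove the lower bound for networks of arbitrary depth.

**Theorem 3.6. (Small networks have a small gap)** *In Example 1, let $N$ exceed a suitable absolute constant and let $S\ge N$. Every network $h$ of size at most $S$ satisfies*

$$
\operatorname{gap}(h)\le N^{-1/20}\sqrt{\log S}.
$$

*Proof.* Let $\gamma=\frac13N^{-1/20}\sqrt{\log S}$, and suppose that $\operatorname{gap}(h)>3\gamma$. Then $1/n\le\gamma<1/3$. Set $r=\lceil1/\gamma\rceil$ and $L=2^{81}r$.

*Trajectories from points.* Halving each coordinate divides $\Omega$ into $N$ equal boxes $O_i$, $i\in\{0,1\}^b$. The *label* of a point is the index of its box. To a tuple $x$ of points we associate the trajectory $X(x)=(z(x),0)$, where

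$$
z_i(x)=\max_s\max\{0,\ 1-\operatorname{dist}(x_s,O_i)/r\}.
$$

It does not depend on the order of the points.

Let $\mathcal A\subseteq\Omega^{n+1}$ contain the tuples whose labels have pairwise Hamming distances greater than $b/20$. The binary entropy of $1/20$ is less than $0.3$ bits, so $\mu(\mathcal A)\ge1-n^2N^{-0.7}\ge15/16$. For $x\in\mathcal A$, the vehicles with these $n+1$ labels have $z_i=1$ and disjoint sets of tugs. They remain in the water under any perturbation of norm less than one, and together they need effort $(n+1)/n>1$. Thus $\operatorname{dist}(X(x),\mathcal C)\ge1$.

Let $\mathcal B\subseteq\Omega^n$ contain the tuples in which each point has at most $b/40$ coordinates among the middle $2r$ values. Then

$$
\mu(\mathcal B)\ge1-n2^b(2r/L)^{b/40}=1-n/N\ge15/16 .
$$

For $y\in\mathcal B$, every $i$ with $z_i(y)>0$ is within Hamming distance $b/40$ of the label of a point of $y$. Also $\max_iz_i(y)=1$. Giving effort $1/n$ to the tugs with these labels produces a point of $\mathcal C$ within $1/n$ of $X(y)$. Consequently,

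$$
|h(X(x))-h(X(y))|\ge2\gamma\qquad\text{on }\mathcal A\times\mathcal B. \tag{3}
$$

*Rectangles from the network.* These trajectories lie in a set of diameter one, so each rounded node takes at most $P=S/\gamma+2$ values on them. For a node $v$, consider the rounded values of $v$ and of its inputs, at $X(x)$ and at $X(y)$. Restricting each of these at most six numbers to an interval defines a rectangle in $\mathcal A\times\mathcal B$, which we say belongs to $v$. There are at most $M=SP^{12}$ such rectangles in total.

Set $\varepsilon^{-1}=16M(n+1)(|\Omega|+1)$. Then $D=\log(4/\varepsilon)=O(\log S\log N)$, and $L^2D=O(N^{1/10}\log N)$. Since $(n/b)^{1/3}=N^{1/9-o(1)}$, Lemma 3.5 applies.

*Discarding few tuples.* We shrink $\mathcal A$ and $\mathcal B$, and the rectangles with them, until the following holds:

$$
\text{each of these rectangles that has a }\tfrac14\text{-star has a }\tfrac12\text{-star.} \tag{4}
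$$

Suppose that a rectangle violates (4). By Lemma 3.5, a maximal family of disjoint $\frac14$-stars in it has fewer than $\varepsilon|\Omega|^n$ members. The set $E$ of their centers and tips has measure at most $\varepsilon$ in each of $\Omega^n$ and $\Omega^{n+1}$. By maximality, it meets every $\frac14$-star in the rectangle.

A permutation $\pi$ of the first $n$ points maps stars to stars, and a star has at most $|\Omega|+1$ elements. Hence every $\frac14$-star in the rectangle has an element $w$ with

$$
\Pr_\pi[\pi w\in E]\ge1/(|\Omega|+1).
$$

Delete all tuples with this property, together with their reorderings. By Markov's inequality, such tuples have measure at most $(|\Omega|+1)\varepsilon$ on each side. They are already invariant under permutations of the first $n$ points, so reordering multiplies the measure by at most $n+1$.

The rectangle now has no $\frac14$-star and never violates (4) again. After at most $M$ deletions, (4) holds and $\mu(\mathcal A),\mu(\mathcal B)\ge7/8$.

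*Descending to an entry.* For at least $3/4$ of all $y\in\Omega^n$, the set $\{p:(y,p)\in\mathcal A\}$ has measure at least $1/2$. One such $y$ lies in $\mathcal B$. Thus $\mathcal A\times\mathcal B$ has a $\frac12$-star. By (3) and Lemma 3.2, the output is active throughout this rectangle.

Suppose that a rectangle belonging to $v$ has a $\frac12$-star, that $v$ is active throughout it, and that $v$ is not an entry. Split one of its intervals in two. One part has a $\frac14$-star, and hence a $\frac12$-star by (4). Repeating this, we reach a rectangle with a $\frac12$-star on which the rounded inputs of $v$ are constant on each side. By Lemma 3.2, some input $u$ is active there. The rectangle belonging to $u$ that fixes only the two values of $\hat u$ contains this star, and $u$ is active throughout it.

We eventually reach an entry that is active throughout a rectangle with a $\frac12$-star. The efforts are zero in all our trajectories, so this entry is some $z_i$. Each tip satisfies $|z_i(x^p,p)-z_i(y)|>\gamma$, whereas $|z_i(x^p)-z_i(y)|\le1/r\le\gamma$. The extra point must therefore affect $z_i$, so $\operatorname{dist}(p,O_i)<r$. Such points have measure at most $(1/2+r/L)^b<1/2$, a contradiction. ∎

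For formulas, which include the barriers of [1], the timed task gives a nearly optimal bound. We use two results on randomized two-party communication.

- Given $\alpha,\alpha'\in\{0,\dots,Q\}^m$, deciding whether $\|\alpha-\alpha'\|\le1$ or $\|\alpha-\alpha'\|=Q$ with error at most $1/5$ requires $\Omega(m/Q^2)$ bits [12]. Shared randomness saves at most $O(\log(m\log Q))$ bits, up to an arbitrarily small constant increase in the error [16].
- With shared randomness, two $\ell$-bit integers can be compared with error $\varepsilon$ using $O(\log(\ell/\varepsilon))$ bits [17].

**Theorem 3.7. (Formulas for timed cooperation)** *In Example 2, let $S\ge N\ge4$. Every formula $h$ of size at most $S$ satisfies*

$$
\operatorname{gap}(h)=O\Big(\sqrt{\log S\,\log\log S\,/\,N}\Big).
$$

*Proof.* Let $\gamma=\operatorname{gap}(h)/3$. We may assume $\gamma\ge1/N$. Let $Q=\lceil4/\gamma\rceil$ and write $N=3m+1$. For other $N$, append an identity block of order one or two to the matrices below.

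Let $B:[0,4]\to[0,1]^{2\times2}$ interpolate linearly between the following matrices, placed at the integers:

$$
\begin{pmatrix}1&0\\0&0\end{pmatrix},\ 
\begin{pmatrix}1&0\\1&0\end{pmatrix},\ 
\begin{pmatrix}0&0\\1&0\end{pmatrix},\ 
\begin{pmatrix}0&0\\1&1\end{pmatrix},\ 
\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$

Each $B(s)$ has an entry equal to one, and its support lies in one row or one column.

The first party forms a block diagonal matrix with the blocks $B(4\alpha_i/Q)$ and one further *marked* entry equal to one. The second party uses $\alpha'$ and sets the marked entry to zero. Both append $m$ rows and $m$ columns of ones, and apply the same uniformly random row and column permutations. Call the results $A$ and $A'$.

The matrix $A$ has a perfect matching of ones: take one from each block and the marked entry, and match the remaining lines to the appended ones. Any perfect matching uses at least $m+1$ entries of the block diagonal part, whose support in $A'$ is covered by $m$ lines. Hence every perfect matching of $A'$ contains a zero.

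Subtract one from all entries. The first matrix becomes a trajectory within $1/N$ of $\mathcal C$, and the second a trajectory at distance at least one. Their barrier values differ by at least $2\gamma$.

The parties now find an active leaf. They keep an active node, initially the output, and the set of leaves below it that are not under a node found inactive. By Lemma 3.2, this set contains an active leaf. They test a node that has between one third and two thirds of the set below it. If it is active they move to it, and otherwise they discard its leaves. After $O(\log S)$ tests, they have an entry on which $A$ and $A'$ differ by more than $\gamma$.

A test consists of two comparisons of $O(\log S)$-bit integers, because each rounded node lies in a known range of length $O(S/\gamma)$. With total error $1/100$, the search costs $O(\log S\log\log S)$ bits.

Consider the search with error-free comparisons, whose result is a function of $(A,A')$. If $\|\alpha-\alpha'\|\le1$, only the marked entry differs by more than $\gamma$, so the search returns it. If $\{\alpha_i,\alpha_i'\}=\{0,Q\}$ for some $i$, consider the single one that the first party has in block $i$. Exchanging its row and column with those of the marked entry preserves both matrices. The permutations are uniform, so the search returns the marked entry with probability at most $1/2$.

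Five independent repetitions distinguish the two cases with error below $1/10$. Therefore $m/Q^2=O(\log S\log\log S)$, which is the claim. ∎

We next translate a small gap into a property of the landscape that the guidance follows. The parameter $\beta$ allows for conservative smoothing, and $\beta=0$ means that $\{h\ge0\}=\mathcal C$.

**Corollary 3.8. (Flat points and local maxima)** *Let a network satisfy $h<0$ outside $\mathcal C$ and $h\ge-\beta$ on $\mathcal C$, with $\beta\ge0$, and let $\delta>\operatorname{gap}(h)+\beta$. There is a trajectory $X^\circ$ with $\operatorname{dist}(X^\circ,\mathcal C)\ge1/2$ such that*

$$
h(X)\le h(X^\circ)+2\delta\|X-X^\circ\|\qquad\text{whenever }\|X-X^\circ\|\le1/2. \tag{5}
$$

*If $h$ is differentiable at $X^\circ$, then $\|\nabla h(X^\circ)\|_1\le2\delta$. If $h$ is built by minima and maxima from affine functions of single entries, whose slopes have absolute value greater than $2\delta$, then $X^\circ$ is a local maximum, not necessarily strict.*

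*Proof.* Take $Y$ with $\operatorname{dist}(Y,\mathcal C)\ge1$ and $h(Y)\ge-\delta$. Let $X^\circ$ maximize $h(X)-2\delta\|X-Y\|$ on the closed unit ball around $Y$. By continuity $h\le0$ on this ball, so $\|X^\circ-Y\|\le1/2$. Optimality and the triangle inequality give (5), which implies the gradient bound.

For the last claim, write $h$ as a maximum of minima of the affine functions. Suppose that $h(X)>h(X^\circ)$ for some $X$ sufficiently close to $X^\circ$. In one of the minima, every function exceeds $h(X^\circ)$ at $X$ and is at least $h(X^\circ)$ at $X^\circ$. Those equal to $h(X^\circ)$ at $X^\circ$ increase at a rate greater than $2\delta$ in the direction $\operatorname{sign}(X-X^\circ)$. This contradicts (5). ∎

Consider exact barriers and large $N$. In Example 1, every network of size at most $\exp(N^{1/20})$ has a point far from $\mathcal C$ where its ascent slope is at most $3N^{-1/40}$. By (5), the barrier rises this slowly throughout a ball of radius $1/2$, so a more careful search in that ball does not help.

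In Example 2, a formula whose ascent slope is at least a fixed constant outside $\mathcal C$ has size $\exp(\Omega(N/\log N))$. So does a formula of minima and maxima of the functions $\pm z_{it}+c$ that has no local maximum outside $\mathcal C$. Proposition 3.1 attains unit slope with size $\exp(O(N))$.

## 4 The escape room

In both examples, a small motion decides which capability is available. The escape room of [1] has the same feature. Let $d_W$, $d_{W_s}$ and $d_P$ be the signed distances to the wall with the door shut, to its solid part, and to the pad. With $p_i$ and $p_i^-$ the current and previous positions, the constraints are

$$
c_i=\min\{d_W(p_i),\ v^{\max}-\|u_i\|_2\},\qquad
c_{\mathrm{coup},i}=\min\{d_{W_s}(p_i),\ o,\ v^{\max}-\|u_i\|_2\},
$$

$$
o=\max_j\max\big\{-d_P(p_j^-),\ \min\{d_{W_s}(p_j^-),-d_W(p_j^-)\}\big\}.
$$

The agents start away from the wall, which is thicker than one step, and must cross it.

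**Proposition 4.1. (Local maxima at the shut door)** *Let $X$ complete the task, obey the speed limits, stay out of the solid wall, and stay at positive distance from the pad. Suppose that $d_W(p_i)<0$ always implies $d_W(p_i^-)\le0$, that is, agents step on the threshold before entering. Then $X$ is a local maximum of (1), with $h(X)=0$.*

*Proof.* If $d_W(p_i)\ge0$, then $c_i\ge0$. Otherwise $d_W(p_i^-)\le0$, so $o\ge0$ and $c_{\mathrm{coup},i}\ge0$. Thus $h(X)\ge0$.

All nearby trajectories also avoid the pad. If one had $h>0$, it would cross the wall within the speed limit. At the first time when some agent has $d_W(p_i)\le0$, we would have $c_i\le0$ and $o<0$. This contradicts $h>0$. ∎

Whenever the horizon permits such a trajectory, $\mathcal C$ is larger than the closure of $\{h>0\}$, so a hypothesis of [1, Theorem 3.4] fails. The smoothed barrier of [1] is negative on these trajectories and does not certify them.

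## 5 Conclusion

Rewriting a barrier with operations that are 1-Lipschitz in the maximum norm cannot, at subexponential size, keep it steep everywhere outside the feasible set. This holds for tasks in which projection is easy: linear programming or assignment provides unit slope in polynomial time.

The results are asymptotic, and the constants and exponents of Theorem 3.6 are not optimized. They do not exclude small networks whose slope is a sufficiently small inverse polynomial. They also do not bound the probability that a given prior leads the sampler to a flat point. Such a probability bound, and an extension of Theorem 3.7 from formulas to networks, remain open.

## References

[1] D. L. Morales, R. Lin, M. Egerstedt, and F. Pasqualetti, "Capability composition in heterogeneous teams via barrier-guided diffusion sampling," arXiv:2611.23149, 2026.

[2] D. Gadginmath, A. Allibhoy, and F. Pasqualetti, "Provably safe generative sampling with constricting barrier functions," arXiv:2602.21429, 2026.

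[3] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Systems Letters*, 2017.

[4] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," *IEEE Control Systems Letters*, 2023.

[5] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoretical Computer Science*, 2009.

[6] B. Zhang, D. Jiang, D. He, and L. Wang, "Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective," *NeurIPS*, 2022.

[7] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah, "On the complexity of hazard-free circuits," *Journal of the ACM*, 2019.

[8] R. Raz and A. Wigderson, "Monotone circuits for matching require linear depth," *Journal of the ACM*, 1992.

[9] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov, "Monotone circuit complexity of matching," arXiv:2507.16105, 2025.

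[10] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM Journal on Discrete Mathematics*, 1990.

[11] A. Garg, M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," *Theory of Computing*, 2020.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, 2004.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, 1986.

[14] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.

[15] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Transport proofs of some discrete variants of the Prékopa–Leindler inequality," *Annali della Scuola Normale Superiore di Pisa*, 2021.

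[16] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, 1991.

[17] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, 1993.
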